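\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\hV}{\mathcal{V}}
\newcommand{\br}{\bar r}

\begin{document}

\title{Short Feasibility Proofs for Smoothed Least-Laxity-First EV Charging}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The smoothed least-laxity-first (sLLF) algorithm shares the power of a station among electric vehicles (EVs) with no knowledge of later arrivals. Chen, Kurniawan, Nakahira, Chen, and Low stated two bounds on the fraction $\epsilon\geq0$ of extra resources with which it serves every offline feasible instance. We approach both through one short lemma on the energy that falls due before a first failure. When power and peak rates are both augmented, a count of time slots proves their theorem in full and strengthens it. When only power is augmented, with bounded demands and separated arrivals, we prove their bound for equal peak rates. For unequal peak rates we prove it with the demand limit multiplied by the ratio of the largest peak rate to the smallest. Some such correction is necessary: we show that their power-only bound is false as printed.
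\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{ charging} station often cannot supply all of its parked electric vehicles (EVs) at full rate, so it must decide which of them can wait. An offline algorithm knows every arrival in advance and can settle this by linear programming. An online algorithm sees an EV only when it plugs in, and in general no online algorithm serves every instance that can be served offline~\cite{DM}. Resource augmentation~\cite{KP} measures this handicap by the extra capacity needed to overcome it.

The question has a long history for $m$ identical processors. Phillips, Stein, Torng, and Wein~\cite{PSTW} showed that least-laxity-first (LLF)~\cite{Mok} meets all deadlines of a feasible instance at speed $2-1/m$. They also showed that, at unit speed, it is enough to multiply the number of processors by a factor logarithmic in the ratio of job sizes. Further results on LLF and other algorithms appear in~\cite{AGM,CMS14,CMS18}. EV charging differs in having unequal peak rates and a power limit that changes over time. For this setting Chen, Kurniawan, Nakahira, Chen, and Low~\cite{source} studied smoothed least-laxity-first (sLLF) and stated two theorems.\footnote{There are also conference~\cite{conf} and journal~\cite{journal} versions. Theorem numbers and all remarks on correctness here refer only to the arXiv text~\cite{source}.} Their Theorem~1 augments the power limit, and their Theorem~2 augments the peak rates as well. Both proofs first study how the laxity order of two EVs can change, and use this to pass to a smaller instance.

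In this paper we give simpler proofs that dispense with that reduction. We keep the instance as it is and follow one number, the remaining energy that is due before the first failure. A one-slot lemma says that this number falls as fast as either the chargers or the station allow. From it we obtain Theorem~2 of~\cite{source} in full, under a weaker condition on the augmentation. Theorem~1 of~\cite{source} \textbf{cannot be proved as printed, because it is false for unequal peak rates}. We give a counterexample, and we prove a corrected bound for arbitrary peak rates that implies the printed one when they are equal. Augmentation is always taken to be non-negative.

Several ingredients are borrowed. The work that a job must receive before a given time is a classical quantity~\cite{DM,CMS18}, and our lemma expresses the familiar view of LLF as earliest-deadline-first on small pieces of jobs. Examining the first time the online schedule falls behind is the method of~\cite{PSTW}, which~\cite{source} also adapts. Our recursion is related to the load inequalities of~\cite{PSTW,CMS14} and uses job densities as in~\cite{YDS}. The counterexample follows the idea, from the lower bound for LLF in~\cite{PSTW}, of draining laxity at many time scales.

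Section~\ref{S:model} describes the model and the algorithm. Section~\ref{S:analysis} states the results, and Section~\ref{S:comparison} compares them with the earlier analysis. The proofs are in the Appendix and use no outside results.

\section{Model and Algorithm}
\label{S:model}

\subsection{System Model}

We use the model of~\cite{source}. Time is an integer, and slot $t$ runs from $t$ to $t+1$. Each EV $i$ in a finite set $\hV$ has an arrival time $a_i\geq0$, a departure time $d_i$, an energy demand $e_i$, and a peak rate $\br_i\in[\br_{\min},\br_{\max}]$, where $\br_{\min}>0$. The EVs \emph{present} in slot $t$ form the set $\hV_t=\{i:a_i\leq t<d_i\}$. The station has a power limit $P(t)\in[P_{\min},P_{\max}]$.

A schedule gives each present EV an energy $r_i(t)\in[0,\br_i]$ and the others nothing, subject to $\sum_i r_i(t)\leq P(t)$. The remaining demand of EV $i$ is
\begin{equation*}
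e_i(t)=e_i-\sum_{\tau<t}r_i(\tau).
\end{equation*}
In particular $e_i(t)=e_i$ for all integers $t\leq a_i$, including negative ones.

\begin{definition}[feasibility]
A schedule is feasible if $e_i(d_i)=0$ for all $i$. An instance that has such a schedule is offline feasible.
\end{definition}

\subsection{Smoothed Least-Laxity-First Algorithm}

We run the algorithm with peak rates $u_i\geq\br_i$ and power limit $(1+\epsilon)P(t)$, where $\epsilon\geq0$.

\begin{definition}[laxity]
For $a_i\leq t\leq d_i$, the laxity of EV $i$ is
$\ell_i(t)=d_i-t-e_i(t)/u_i$.
\end{definition}

Thus $\ell_i(t+1)=\ell_i(t)-1+r_i(t)/u_i$, and laxity never increases. Let $c_i(t)=\min(u_i,e_i(t))$ be the most that a present EV can accept. The sLLF algorithm~\cite[Algorithm~1]{source} sets
\begin{equation}
\label{eq:rule}
r_i(t)=\big[u_i\,(L(t)-\ell_i(t)+1)\big]_0^{c_i(t)},\quad i\in\hV_t,
\end{equation}
where the brackets clip their argument to $[0,c_i(t)]$. The level $L(t)$ is chosen so that
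\begin{equation}
\label{eq:level}
\sum_{i\in\hV_t}r_i(t)=\min\Big((1+\epsilon)P(t),\ \sum_{i\in\hV_t}c_i(t)\Big).
\end{equation}

Call a present EV $j$ \emph{throttled} in slot $t$ if $r_j(t)<c_j(t)$. By~\eqref{eq:level}, the station then delivers its whole power $(1+\epsilon)P(t)$. By~\eqref{eq:rule}, a throttled EV ends the slot with laxity at least $L(t)$, and an EV that receives energy ends it with laxity at most $L(t)$. Hence
\begin{equation}
\label{eq:priority}
j\text{ throttled},\ r_i(t)>0\ \Longrightarrow\ \ell_i(t+1)\leq\ell_j(t+1).
\end{equation}
The analysis uses the rule~\eqref{eq:rule} only through this consequence.

\section{Performance Analysis}
\label{S:analysis}

\begin{definition}[feasibility under augmentation]
The sLLF algorithm is $\epsilon$-power feasible on an instance if its schedule is feasible when $u_i=\br_i$. It is $\epsilon$-power+rate feasible if its schedule is feasible when $u_i=(1+\epsilon)\br_i$. In both cases the power limit is $(1+\epsilon)P(t)$.
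\end{definition}

Recall that $\epsilon\geq0$.\footnote{The formulas of~\cite{source} are negative for some parameters, and must then be read as $0$. A negative value already fails for a single EV that needs the whole power limit during a stay of one slot.}

\subsection{Power Augmentation}

As in~\cite{source}, suppose that $P_{\min}>0$ and that for some $X,N>0$,
\begin{equation}
\label{eq:assume}
e_i\leq X\ \text{ for all } i,\qquad |a_i-a_j|>N\ \text{ for all } i\neq j.
\end{equation}
Define the load parameter $\rho$ and the function $\psi$ by
\begin{equation*}
\rho=\frac{\br_{\max}}{\br_{\min}}\cdot\frac{X}{NP_{\max}},\qquad
\psi(\rho)=
\begin{cases}
2\rho, & \rho\leq1,\\
4+\ln\rho, & \rho>1.
\end{cases}
\end{equation*}

\begin{theorem}
\label{thm:power}
On an offline feasible instance satisfying~\eqref{eq:assume}, sLLF is $\epsilon$-power feasible for every $\epsilon\geq0$ with
\begin{equation*}
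1+\epsilon\geq\frac{P_{\max}}{P_{\min}}\,\psi(\rho).
\end{equation*}
\end{theorem}

This implies a bound in the form used in~\cite{source}. Let $\varphi=(1+\sqrt5)/2$.

\begin{corollary}
\label{cor:golden}
On the same instances, sLLF is $\epsilon$-power feasible for every $\epsilon\geq0$ with
\begin{equation*}
\epsilon\geq\frac{P_{\max}}{P_{\min}}\left(\log_\varphi\Big(\sqrt5\,\rho+\frac12\Big)+2\right)-1.
\end{equation*}
\end{corollary}

\begin{proof}[\textbf{Proof}]
Let $\gamma(\rho)=\log_\varphi(\sqrt5\rho+\frac12)+2$. From $2<\varphi^2<\sqrt5+\frac12$ we get $\gamma(0)>0$ and $\gamma(1)>4$. Concavity gives $\gamma\geq\psi$ on $[0,1]$. For $\rho\geq1$ we have $\gamma'(\rho)\geq1/\rho$, since $\ln\varphi<\frac12$, so $\gamma\geq\psi$ there too.
\end{proof}

Theorem~1 of~\cite{source} asserts this bound with $X/(NP_{\max})$ in place of $\rho$. The two agree for equal peak rates. For unequal ones, no bound in terms of $X$, $N$, and the power limit alone is possible.

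\begin{proposition}
\label{prop:counter}
Fix any $X,N,P>0$ and $\epsilon\geq0$. There is an offline feasible instance satisfying~\eqref{eq:assume}, with constant power limit $P$ and all peak rates below $P$, on which sLLF is not $\epsilon$-power feasible.
\end{proposition}

\subsection{Power+Rate Augmentation}

Here we do not assume~\eqref{eq:assume}. Let $P_i^-$ and $P_i^+$ be the smallest and largest values of $P(t)$ on $[a_i,d_i]$.

\begin{theorem}
\label{thm:rate}
On an offline feasible instance, sLLF is $\epsilon$-power+rate feasible for every $\epsilon\geq0$ with
\begin{equation}
\label{eq:quadratic}
\epsilon^2P_i^-+(1+\epsilon)\br_i\geq P_i^+\quad\text{for all }i\in\hV.
\end{equation}
\end{theorem}

Theorem~2 of~\cite{source} is the following special case. Its formula presupposes that each $P_i^-$ is positive.

\begin{corollary}
\label{cor:rate}
On an offline feasible instance, sLLF is $\epsilon$-power+rate feasible for every $\epsilon\geq0$ with
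\begin{equation*}
\epsilon\geq\max_{i\in\hV}\left(\max_{\tau_1,\tau_2\in[a_i,d_i]}\frac{P(\tau_1)}{P(\tau_2)}-\max_{\tau\in[a_i,d_i]}\frac{\br_i}{P(\tau)}\right).
\end{equation*}
\end{corollary}

\begin{proof}[\textbf{Proof}]
The hypothesis says that $\epsilon P_i^-+\br_i\geq P_i^+$ for all $i$. Since $P_i^+\geq P_i^-$, it follows that
\begin{equation*}
\epsilon(\epsilon P_i^-+\br_i)+\br_i\geq\epsilon P_i^-+\br_i\geq P_i^+,
\end{equation*}
which is~\eqref{eq:quadratic}.
\end{proof}

\section{Comparison with the Earlier Analysis}
\label{S:comparison}

\subsection{The Proofs}

The common part of the proofs in~\cite{source} consists of a persistence lemma for laxities, a partition of the EVs into three classes, an ordering lemma for two of the classes, and a comparison of the runs of sLLF before and after one class is deleted. Lemma~\ref{lem:slot} below replaces all four steps. It concerns one slot of one run.

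For power+rate augmentation, the remaining argument counts slots as in~\cite{PSTW,source}. However, in a slot where the station is fully used, it compares the two schedules directly at that slot's power limit. This gives the stronger condition~\eqref{eq:quadratic}. It also covers $\br_j>P_j^-$ with no extra case, whereas the last step in~\cite{source} multiplies an inequality by $P_j^--\br_j$.

For power augmentation, one recursion replaces the nested time intervals and the Fibonacci estimate of~\cite{source}. The proof there drops the ratio of peak rates at the inequality
\begin{equation*}
\frac{mP_{\max}}{\br_{\max}}-\frac{(m-1)P_{\max}}{\br_{\min}}\geq\frac{P_{\max}}{\br_{\min}},
\end{equation*}
which holds only if $\br_{\max}=\br_{\min}$. Corollary~\ref{cor:golden} therefore recovers the printed bound whenever that step is valid.

\subsection{The Bounds}

With constant power $P$, equal peak rates, and $X\leq NP$, Theorem~\ref{thm:power} allows $\epsilon=1$, compared with about $3.09$ in~\cite[Corollary~3]{source}. With constant power, Theorem~\ref{thm:rate} and Corollary~\ref{cor:rate} both ask for $1+\epsilon\geq2-\min_i\br_i/P$, which is the speed $2-1/m$ of~\cite{PSTW} for identical processors. When the power varies, Theorem~\ref{thm:rate} allows $\epsilon=\max_i(P_i^+/P_i^-)^{1/2}$, while the earlier bound can be linear in this ratio.

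\section{Conclusion}

Following the energy due before a first failure gives short feasibility proofs for sLLF. The power+rate guarantee of~\cite{source} holds in full and can be strengthened. The power-only guarantee, for bounded demands and separated arrivals, holds as printed for equal peak rates. In general it must depend on the peak rates, and a term logarithmic in their ratio is enough. We do not claim that our constants are optimal.

\appendix

Suppose that sLLF fails on an offline feasible instance, under either augmentation. An EV that leaves unfinished has negative laxity at departure. Let $\theta$ be the earliest time at which some EV, say $k$, has negative laxity. Offline feasibility gives $e_i\leq u_i(d_i-a_i)$ for all $i$. Hence $a_k<\theta\leq d_k$ and, writing $[y]^+=\max(y,0)$,
\begin{equation}
\label{eq:before}
e_i(t)\leq u_i[d_i-t]^+\quad\text{for all }i\text{ and all }t<\theta.
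\end{equation}

From time $\theta$ on, EV $i$ can receive at most $h_i=u_i[d_i-\theta]^+$. Define its \emph{due energy} and the total due energy by
\begin{equation*}
x_i(t)=[e_i(t)-h_i]^+,\qquad R(t)=\sum_{i\in\hV}x_i(t).
\end{equation*}
The sum includes EVs that have not yet arrived. Fix a feasible offline schedule for the original resources, and mark its quantities with a star, keeping the same $h_i$. Since $\ell_k(\theta)<0$ and $e_i^*(\theta)\leq h_i$ for all $i$,
\begin{equation}
\label{eq:ends}
R(0)=R^*(0),\qquad R(\theta)\geq x_k(\theta)>0=R^*(\theta).
\end{equation}

For $t<\theta$, define the backlog
\begin{equation*}
B_t=\{j:a_j\leq t,\ x_j(t+1)>0\}.
\end{equation*}
By~\eqref{eq:before}, its members are present in slot $t$. No $x_i$ ever increases, and $x_i$ falls by exactly $r_i(t)$ in slot $t$ if $e_i(t+1)\geq h_i$. This applies in particular to every member of $B_t$.

\begin{lemma}
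\label{lem:slot}
If $t<\theta$ and some $j\in B_t$ has $r_j(t)<u_j$, then
\begin{equation*}
R(t)-R(t+1)=(1+\epsilon)P(t).
\end{equation*}
\end{lemma}

\begin{proof}[\textbf{Proof}]
Since $e_j(t+1)>h_j\geq0$, EV $j$ is throttled, so the station delivers $(1+\epsilon)P(t)$. By~\eqref{eq:priority}, every EV $i$ that receives energy satisfies
\begin{equation*}
d_i-\frac{e_i(t+1)}{u_i}\leq d_j-\frac{e_j(t+1)}{u_j}<\theta.
\end{equation*}
Thus $e_i(t+1)\geq h_i$, and $x_i$ falls by all of $r_i(t)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:power}}

Here $u_i=\br_i$. Write $P=P_{\max}$, $Q=(1+\epsilon)P_{\min}$, and $K=X/\br_{\min}$. Then $e_i\leq K\br_i$, $\rho P=K\br_{\max}/N$, and $Q\geq P\psi(\rho)$.

\begin{proof}[\textbf{Proof for $\rho>1$}]
Suppose that sLLF fails, and count time backward from $\theta$. Put $R_\tau=R(\theta-\tau)$, $\tau_i=\theta-a_i$, and $m_i=x_i(a_i)$. An EV with $\tau_i\leq0$ has $m_i=x_i^*(\theta)=0$ and can be ignored. The offline schedule delivers at least $m_i$ to EV $i$ during $[a_i,\theta)$. So $m_i\leq\br_i\tau_i$ and, for real $\tau\geq0$,
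\begin{equation*}
A(\tau):=\sum_{i:\,\tau_i\leq\tau}m_i\leq P\tau.
\end{equation*}

For an integer $\tau\geq1$, the EVs in $B_{\theta-\tau-1}$ hold due energy $R_\tau-A(\tau)$ at time $\theta-\tau$. Each such EV $j$ holds at most $\br_j\min(\tau,K)$, by~\eqref{eq:before} and $e_j\leq K\br_j$. In slot $\theta-\tau-1$ either they all charge at peak rate or Lemma~\ref{lem:slot} applies. Therefore
\begin{equation}
\label{eq:recursion}
R_{\tau+1}\geq R_\tau+\min\left(Q,\ \frac{R_\tau-A(\tau)}{\min(\tau,K)}\right).
\end{equation}
We claim that, for all integers $\tau\geq1$,
\begin{equation}
\label{eq:density}
\frac{R_\tau}{\tau}>Q-I(\tau),\qquad I(\tau):=\int_1^\tau\frac{A(\sigma)}{\sigma^2}\,d\sigma.
\end{equation}
EV $k\in B_{\theta-1}$ loses laxity in slot $\theta-1$, so Lemma~\ref{lem:slot} and~\eqref{eq:ends} give $R_1>Q$. By~\eqref{eq:recursion}, either $R_{\tau+1}\geq R_\tau+Q$ or
\begin{equation*}
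\frac{R_{\tau+1}}{\tau+1}\geq\frac{R_\tau}{\tau}-\frac{A(\tau)}{\tau(\tau+1)}.
\end{equation*}
The last fraction is $I(\tau+1)-I(\tau)$, so both alternatives preserve~\eqref{eq:density}.

Next we bound $I(K+1)$. Let $H=K/\rho=NP/\br_{\max}$. At most $1+P/\br_{\max}$ EVs have $1\leq\tau_i\leq H+1$. Each contributes at most $m_i/\tau_i\leq\min(P,\br_{\max})$ to the integral, for a total of at most $2P$. The other EVs contribute only where $\sigma>H+1$. Hence
\begin{equation*}
I(K+1)\leq2P+P\ln\frac{K+1}{H+1}\leq P(2+\ln\rho)\leq Q-2P.
\end{equation*}
At $\tau=\lceil K\rceil$, \eqref{eq:density} now gives $R_\tau>2P\tau\geq P(\tau+K)$. But whenever $R_\tau>P(\tau+K)$, \eqref{eq:recursion} gives $R_{\tau+1}\geq R_\tau+P$. So $R_\tau>P(\tau+K)$ for all larger $\tau$, which contradicts $R_\tau\leq\sum_ie_i$.
\end{proof}

\begin{proof}[\textbf{Proof for $\rho\leq1$}]
Now $Q\geq2K\br_{\max}/N$, and it is enough to count arrivals.

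Suppose that $K\geq N$. If no EV was throttled before slot $t$, every unfinished EV in $\hV_t$ arrived less than $K$ slots ago. There are at most $1+K/N\leq2K/N$ of these, so their peak rates sum to at most $Q$ and none is throttled in slot $t$. Thus no EV is ever throttled, and all demands are met.

Suppose that $K<N$. Then $Q$ and all peak rates are at least $X/N$. While $i$ is the only unfinished EV present, in each slot it either finishes or receives
\begin{equation*}
\min\big(\br_i,(1+\epsilon)P(t)\big)\geq\max\big(r_i^*(t),X/N\big).
\end{equation*}
By induction on the order of arrival, each EV finishes by the earlier of its own departure and the next arrival.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rate}}

\begin{proof}[\textbf{Proof}]
Suppose that sLLF fails. By~\eqref{eq:ends}, there is an earliest time $b\leq\theta$ with $R(b)>R^*(b)$. Choose $j$ with $x_j(b)>x_j^*(b)$. Then $a_j<b$, and $j\in B_t$ for all $t\in[a_j,b)$. Say that $j$ charges at its peak rate $(1+\epsilon)\br_j$ in $n$ of these slots and more slowly in the other $m$. It has received less than in the offline schedule, so $n(1+\epsilon)\br_j<(n+m)\br_j$. That is, $\epsilon n<m$.

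In any slot $t$, $R^*$ falls by at most $P(t)$. So in each of the $n$ slots, $R-R^*$ changes by at most $P_j^+-(1+\epsilon)\br_j\leq\epsilon^2P_j^-$. In each of the $m$ slots it falls by at least $\epsilon P_j^-$, by Lemma~\ref{lem:slot}. Since $R(a_j)\leq R^*(a_j)$,
\begin{equation*}
R(b)-R^*(b)\leq\epsilon P_j^-(\epsilon n-m)\leq0,
\end{equation*}
contrary to the choice of $b$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:counter}}

\begin{proof}[\textbf{Proof}]
Take as the unit of time a whole number of slots larger than $N$. Take the unit of energy so small that $X\geq4$ and $P\geq2$ in the new units. Property~\eqref{eq:priority} is unaffected. We use negative arrival times, which a shift removes. Put $Q=(1+\epsilon)P$, and choose an integer $G>3Q$ and an even $p$ with
\begin{equation*}
1+\frac13+\frac15+\dots+\frac1{p-1}>Q.
\end{equation*}
Let $n_g=(2p)^g$. There are two kinds of EVs.
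\begin{itemize}
\item A \emph{short} EV arrives at each odd time in $[-4n_G,0)$. It stays for time $2p$ and has demand $2$. Its peak rate is $1/j$, where $j$ is the time from its arrival to the next multiple of $p$.
\item For $g=1,\dots,G$, a \emph{long} EV of group $g$ arrives at each of the $n_g$ even times $a\in[-4n_g,-2n_g)$. It departs at time $0$, and has peak rate $1/n_g$ and demand $(-a-4n_{g-1})/n_g$. Its initial laxity is thus $4n_{g-1}$.
\end{itemize}
The arrival times are distinct integers, the demands lie in $(0,4]$, and the peak rates are at most $1$. So~\eqref{eq:assume} holds and all peak rates are below $P$.

Offline, charge each short EV at rate $1/p$ throughout its stay. At most $p$ are present at once, so they use power at most $1$. Charge each long EV at peak rate from its arrival. Group $g$ then uses power at most $1$, and only during $[-4n_g,-4n_{g-1})$. These intervals are disjoint, so the instance is offline feasible.

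Now run sLLF, and fix a long EV of group $g$. The interval $[-2n_g,-3p)$ contains $4n_{g-1}-3$ multiples $z$ of $p$. For odd $j<p$, the short EV that arrived at $z-j$ needs time at least $2j\geq j+1$ to finish. It can therefore accept its peak rate throughout $[z,z+1)$. These peak rates sum to more than $Q$, so in every slot of $[z,z+1)$ some short EV is throttled.

Short EVs have laxity at most $2p$. If our long EV receives energy in any of these slots, its laxity is at most $2p$ from then on, by~\eqref{eq:priority}. If it does not, it loses at least $4n_{g-1}-3$ of its laxity, leaving at most $3<2p$. In both cases its laxity at time $-3p$ is at most $2p$, so it still needs energy at least $p/n_g$.

Summing over all groups, the long EVs need at least $Gp>3pQ$ during $[-3p,0)$. The station cannot deliver this much.
\end{proof}

\end{document}
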